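\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{condition}{Condition}

\def\R{{\mathbb R}}
\def\Y{\mathcal{Y}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\def\hX{\hat X}
\def\hY{\hat Y}
\def\hZ{\hat Z}

\begin{document}

\title{A Short Proof of Strong Consistency\\
in Testing for Lossless Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gy\"orfi, Linder, and Walk gave a strongly consistent partitioning test of
the hypothesis that a transformation of a feature vector preserves the
minimum risk for every loss function. We give a shorter, self-contained
proof of their theorem, with the same statistic, threshold, and error bound.
Their analysis of the alternative hypothesis is replaced by one triangle
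inequality for a single regression function. It needs neither conditional
densities nor a theorem on approximating total variation by partitions. We
also correct the bandwidth condition in the last clause of the theorem, and
we derive the excess risk bound of the same paper by one change of measure.
\end{abstract}

\section{Introduction}

Let $X$ be a random feature vector in $\R^d$, and let $Y$ be a response with
values in $\Y\subset\R$. For a measurable loss $\ell:\Y\times\Y\to\R_+$,
write
\[
L^*_\ell(Y|X)=\inf_f \EXP[\ell(Y,f(X))]
\]
for the least risk of a measurable predictor $f:\R^d\to\Y$. Suppose that only
$Z=T(X)$ is kept, where $T:\R^d\to\R^{d'}$ is measurable. The cost of doing
so is the excess risk $L^*_\ell(Y|Z)-L^*_\ell(Y|X)\ge0$.

\begin{defin}[\cite{GLW}]
We call $T$ \emph{universally lossless} if $L^*_\ell(Y|Z)=L^*_\ell(Y|X)$ for
every loss $\ell$.
\end{defin}

Gy\"orfi, Linder, and Walk \cite[Theorem~2]{GLW} showed that a partitioning
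test of this property almost surely (a.s.) errs only finitely often. Our main
purpose is to simplify the proof of that theorem. The delicate point is to
show that quantizing the data does not hide a failure of losslessness. We
argue as follows. If $T$ is not lossless, some regression function
$\EXP[g(Y)|X]$ is at positive $L_1$ distance from \emph{all} functions of
$Z$. A function of the quantized $Z$ is still a function of $Z$. Hence this
one distance bounds the test statistic from below, up to rounding and
sampling errors that vanish in the limit.

One clause of \cite[Theorem~2]{GLW} is false as printed when $d'\ge2$,
because the permitted bandwidths $h_n$ can send the threshold to infinity. We
prove that clause under the condition $h_n\log n\to0$, which we show to be
necessary. All other assertions of the theorem are proved under the original
hypotheses or weaker ones. We also give a short proof of the other principal
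result of that paper, a mutual information bound on the excess risk.

\medskip
\noindent\emph{Relationship with prior work:}

The test statistic is due to Gy\"orfi and Walk \cite{GW}. Neykov et al.\
\cite{NBW} found a gap in its analysis under the null hypothesis, and
\cite{GLW} closed the gap with a Lipschitz-type condition. Under the
alternative, \cite{GLW} compares the population statistic with an integral of
discretized total variation distances. It controls three remainder terms
through conditional densities and the theory of partitioning regression
estimates, applies a theorem of Abou-Jaoude and Csisz\'ar at each value of
$Z$, and then integrates. That argument treats $(X,Y,Z)$ as an arbitrary
triple. Ours is shorter because it uses the relation $Z=T(X)$.

We know of no other proof of the theorem. Boeken et al.\ \cite{BSGM} obtain
strongly consistent tests of conditional independence by topological methods,
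under an equicontinuity assumption. Sutherland \cite{Su} shows that no test
of losslessness is strongly consistent for all distributions, answering a
question in \cite{GLW}. She also proves convergence in probability of a
different partitioning statistic, again through regression estimates.

Several of our ingredients are known. Theorem~\ref{thm-char} is essentially
\cite[Theorem~1]{GLW}; see also van Rooyen and Williamson
\cite[Section~3.1]{RW}. We prove it using the classical representation of
quadratic loss as a mixture of threshold losses (see Schervish \cite{Sch}).
Azadkia and Chatterjee \cite{AC} also detect conditional dependence through
regression functions. Lemma~\ref{lem-dev} is the estimate of \cite{GW}, based
on a deviation inequality from \cite{BG}; it is quoted in \cite{GLW} and
proved here in full. Our treatment of the null hypothesis condenses the
calculation in \cite{GLW} to one use of Jensen's inequality. Approximating a
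regression function by a continuous one is standard; compare
\cite[Theorem~4.2]{GKKW}.

Theorem~\ref{thm-info} is \cite[Theorem~3]{GLW}, a descendant of the bound of
Xu and Raginsky \cite{XR}. Its proof in \cite{GLW}, like that of the
extensions by Omanwar et al.\ \cite{OAL}, optimizes separately for each value
of $(Y,Z)$ and then uses the Cauchy--Schwarz inequality twice. We apply one
exponential inequality to the joint law, a method familiar from
generalization bounds \cite{HD,SZ}.

\medskip
\noindent\emph{Organization:}

Section~\ref{sec-test} describes the test and states the main result,
Theorem~\ref{thm-main}. Section~\ref{sec-info} treats the excess risk bound.
Section~\ref{sec-proof} proves Theorem~\ref{thm-main} and does not depend on
Section~\ref{sec-info}. Section~\ref{sec-concl} concludes. Throughout,
$\|U\|=\EXP|U|$, logarithms are natural, and $0/0=0$.

\section{Testing for universal losslessness}
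\label{sec-test}

\subsection{Lossless transformations and regression functions}

Let $\mathcal H_0$ be the hypothesis that $T$ is universally lossless, and
let $\mathcal H_1$ be its complement. We first restate $\mathcal H_0$ in the
two forms that will be needed.

Let $K_z$ be a regular conditional distribution of $X$ given $Z=z$. For a
loss $\ell$ and a predictor $f$, put
\[
r_f(y,z)=\int\ell(y,f(x))\,K_z(dx).
\]
There is a jointly measurable $\psi$ such that $\psi(z,U)$ has law $K_z$ when
$U$ is uniform on $[0,1]$ \cite[Lemma~3.22]{Ka}. For fixed $u$, the variable
$f(\psi(Z,u))$ is a prediction from $Z$, so Fubini's theorem gives
\begin{equation}
\label{eq-rand}
\EXP[r_f(Y,Z)]=\int_0^1\EXP\big[\ell\big(Y,f(\psi(Z,u))\big)\big]\,du
\ge L^*_\ell(Y|Z).
\end{equation}

\begin{theorem}
\label{thm-char}
The following are equivalent:
\begin{enumerate}[label={\rm(\roman*)},nosep]
\item $T$ is universally lossless;
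\item $X$ and $Y$ are conditionally independent given $Z$;
\item $\EXP[g(Y)|X]$ is a.s.\ a measurable function of $Z$ for every
continuous $g:\R\to[-1,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $Z$ is a function of $X$, statements (ii) and (iii) say that
$\EXP[g(Y)|X]=\EXP[g(Y)|Z]$ for indicator functions $g$ and for bounded
continuous $g$, respectively. Each class spans a dense subspace of
$L_1(P_Y)$, so they are equivalent.

Under (ii), $\EXP[\ell(Y,f(X))]=\EXP[r_f(Y,Z)]$ for every $f$, and
\eqref{eq-rand} gives (i).

Assume (i). Fix a Borel set $B$ with $0<\PROB(Y\in B)<1$, and let
$\xi=\PROB(Y\in B|X)$ and $\zeta=\PROB(Y\in B|Z)$. For $\theta\in[0,1]$, the
loss $1+(\theta-\IND_{y\in B})\IND_{y'\in B}$ has minimum risk
$1-\EXP[(\xi-\theta)_+]$ from $X$ and $1-\EXP[(\zeta-\theta)_+]$ from $Z$.
Equating these and integrating over $\theta$ gives
$\EXP[\xi^2]=\EXP[\zeta^2]$. Since $\zeta=\EXP[\xi|Z]$, we get $\xi=\zeta$
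a.s., which proves (ii).
\end{proof}

\subsection{The partitioning test}

As in \cite{GLW}, let $X$, $Y$, and $Z$ take values in fixed bounded cubes.
Partition these by cubic grids of side $h_n$ into
\[
m_n\asymp h_n^{-d},\qquad m_n'\asymp h_n^{-1},\qquad m_n''\asymp h_n^{-d'}
\]
cells, respectively. The grids need not be nested. Let $\hX$, $\hY$, $\hZ$ be
the centers of the cells containing $X$, $Y$, $Z$; the index $n$ is
suppressed.

Let $p(a,b,c)$ be the probability mass function of $(\hX,\hY,\hZ)$, and let
$q(a,b,c)$ be its empirical version from $n$ independent copies of $(X,Y,Z)$.
Marginals are denoted by omitting arguments. The test statistic is
\[
L_n=\sum_{a,b,c}\left|q(a,b,c)-\frac{q(a,c)\,q(b,c)}{q(c)}\right|.
\]
Fix $c_1>\sqrt{2\log2}$, and put $\gamma=c_1^2/2-\log2>0$ and
\[
s_n=c_1\left(\sqrt{\frac{m_nm_n'm_n''}{n}}+\sqrt{\frac{m_nm_n''}{n}}
+\sqrt{\frac{m_n'm_n''}{n}}+\sqrt{\frac{m_n''}{n}}\right).
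\]
The test rejects $\mathcal H_0$ exactly when $L_n\ge t_n$, where
$t_n=s_n+h_n\log n$.

\begin{condition}
\label{cond}
There is a $C^*>0$ such that, for all $n$,
\begin{equation}
\label{eq-cond}
\sum_a\big\|\PROB(\hX=a|Z)-\PROB(\hX=a|\hZ)\big\|\le C^*h_n .
\end{equation}
\end{condition}

The assumption in \cite{GLW} is that $K_z$ has a density $\pi(x|z)$ with
respect to $P_X$ and that
\[
\iint|\pi(x|z)-\pi_n(x|z)|\,P_X(dx)P_Z(dz)\le C^*h_n,
\]
where $\pi_n(x|z)$ is the $P_Z$-average of $\pi(x|\cdot)$ over the cell of
$z$. This implies Condition~\ref{cond} with the same $C^*$, because the
difference indexed by $a$ in \eqref{eq-cond} is the $P_X$-integral of
$\pi(\cdot|Z)-\pi_n(\cdot|Z)$ over the cell centered at $a$.

\begin{theorem}
\label{thm-main}
Let $X$, $Y$, and $Z=T(X)$ be bounded, and suppose that
\begin{equation}
\label{eq-h}
nh_n^{d+1+d'}\to\infty\qquad\text{and}\qquad h_n^{d'}\log n\to0 .
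\end{equation}
\begin{itemize}
\item[\rm(a)] Under $\mathcal H_0$ and Condition~\ref{cond}, for every
$n\ge e^{C^*}$,
\[
\PROB(L_n\ge t_n)\le4e^{-(c_1^2/2-\log2)m_n''}.
\]
These probabilities are summable, so a.s.\ the test rejects only finitely
often.
\item[\rm(b)] Under $\mathcal H_1$,
\[
\liminf_{n\to\infty}L_n>0\quad\text{a.s.}
\]
Hence, if $h_n\log n\to0$, then a.s.\ the test accepts only finitely often.
\end{itemize}
\end{theorem}

\noindent\emph{Remarks:}
\begin{enumerate}[label=(\roman*)]
\item The proviso $h_n\log n\to0$ is missing from \cite{GLW}. It follows from
\eqref{eq-h} if $d'=1$, and it holds for the choice $h_n=n^{-\delta}$
suggested there. It fails for $d'=2$ and $h_n\sim(\log n)^{-2/3}$, although
\eqref{eq-h} holds.

The proviso is necessary. If it fails, choose $\theta\in(0,1)$ with
$4\theta(1-\theta)<\limsup_nh_n\log n$. Let $Y$ be Bernoulli$(\theta)$, let
$X=(Y,0,\dots,0)$, and let $T$ be constant. Then $\mathcal H_1$ holds, and so
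does the density condition, with $\pi\equiv1$. The strong law of large
numbers gives $L_n\to4\theta(1-\theta)$, so a.s.\ the test accepts infinitely
often.

\item The density $\pi$ can exist only if $Z$ is discrete. Indeed,
$K_z(T^{-1}\{z\})=1$ for $P_Z$-almost every $z$, and then $K_z\ll P_X$ forces
$\PROB(Z=z)>0$. Condition~\ref{cond} carries no such restriction.

\item The proof of (a) is symmetric in $X$ and $Y$, so $\hX$ may be replaced
by $\hY$ in \eqref{eq-cond}. In particular, it suffices that
$z\mapsto P_{Y|Z=z}$ be Lipschitz in total variation. Regularity of either
one of the two conditional laws also suffices in \cite{BSGM}.
\end{enumerate}

\section{The mutual information bound}
\label{sec-info}

Boundedness is not assumed in this section. Let $P$ be the law of $(X,Y,Z)$,
and let $Q(dx,dy,dz)=K_z(dx)P_{YZ}(dy,dz)$. The conditional mutual
information is the Kullback--Leibler divergence $I(Y;X|Z)=D(P\|Q)$. By the
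chain rule, it equals $I(Y;X)-I(Y;Z)$ whenever $I(Y;Z)<\infty$.

\begin{theorem}
\label{thm-info}
Let $\sigma^2:\Y\to\R_+$ satisfy $\EXP[\sigma^2(Y)]<\infty$. Suppose that for
every $\epsilon>0$ there is a predictor $f$ with
$\EXP[\ell(Y,f(X))]<L^*_\ell(Y|X)+\epsilon$ such that, for $P_{YZ}$-almost
every $(y,z)$, the mean $r_f(y,z)$ is finite and
\begin{equation}
\label{eq-subg}
\int e^{\lambda(r_f(y,z)-\ell(y,f(x)))}K_z(dx)
\le e^{\lambda^2\sigma^2(y)/2}\quad\text{for all }\lambda>0.
\end{equation}
Then
\[
L^*_\ell(Y|Z)-L^*_\ell(Y|X)\le\sqrt{2\,\EXP[\sigma^2(Y)]\,I(Y;X|Z)},
\]
where the right side is read as $\infty$ if $I(Y;X|Z)=\infty$.
\end{theorem}

\noindent\emph{Remark:}
In \cite{GLW}, $\ell(y,f(X))$ is assumed to be a.s.\ conditionally
$\sigma^2(y)$-subgaussian given $Z$, for every $y$. The proof there uses one
exceptional set for all $y$, and that assumption implies \eqref{eq-subg}. The
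exceptional set cannot depend arbitrarily on $y$. To see this, let $X=Y$ be
uniform on $[0,2)$, let $Z$ be its fractional part, and take
$\ell(y,y')=\IND_{y\ne y'}$ and $f(X)=X$. For each $y$ we have
$\ell(y,f(X))=1$ a.s., so every $\sigma^2>0$ would qualify. Yet the excess
risk is $1/2$ and $I(Y;X|Z)=\log2$.

\begin{proof}[Proof of Theorem~\ref{thm-info}]
We may assume $I=D(P\|Q)<\infty$. Let $w=dP/dQ$. Fix $\epsilon,\lambda>0$ and
a corresponding $f$, and set
\[
F(x,y,z)=\lambda\big(r_f(y,z)-\ell(y,f(x))\big)-\lambda^2\sigma^2(y)/2 .
\]
The negative part of $F$ is $P$-integrable, and $\int e^FdQ\le1$ by
\eqref{eq-subg}. Integrating the elementary inequality
$wF\le w\log w-w+e^F$ with respect to $Q$ gives $\int F\,dP\le I$. By
\eqref{eq-rand},
\[
L^*_\ell(Y|Z)-L^*_\ell(Y|X)-\epsilon
\le\frac I\lambda+\frac\lambda2\,\EXP[\sigma^2(Y)].
\]
Let $\epsilon\to0$ and take the infimum over $\lambda$.
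\end{proof}

\section{Proof of Theorem~\ref{thm-main}}
\label{sec-proof}

We use three standard facts. Conditional expectation does not increase
$\|\cdot\|$. Bounded continuous functions are dense in $L_1(P_X)$. Finally,
an average of $n$ independent $[-1,1]$-valued variables exceeds its mean by
$\varepsilon>0$ or more with probability at most $e^{-n\varepsilon^2/2}$
(Hoeffding \cite{Ho}).

Define $J_n$ as $L_n$, with $p$ in place of $q$. Factoring $p(b,c)$ or
$p(a,c)$ out of each summand gives two expressions for it, one for each
hypothesis:
\begin{align}
J_n&=\sum_a\big\|\PROB(\hX=a|\hY,\hZ)-\PROB(\hX=a|\hZ)\big\|
\label{eq-Ja}\\
&=\sum_b\big\|\PROB(\hY=b|\hX,\hZ)-\PROB(\hY=b|\hZ)\big\|.
\label{eq-Jb}
\end{align}

\begin{lemma}
\label{lem-dev}
Under either hypothesis, $\PROB(|L_n-J_n|\ge s_n)\le4e^{-\gamma m_n''}$ for
all $n$.
\end{lemma}

\begin{proof}
Let $\Delta=q-p$. Write $p(a|c)$ and $q(b|c)$ for the conditional mass
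functions, taken to be arbitrary probability vectors when the condition has
mass zero. Expanding the right side shows that
\begin{multline*}
q(a,c)q(b|c)-p(a|c)p(b,c)\\
=\Delta(a,c)q(b|c)+p(a|c)\Delta(b,c)-p(a|c)q(b|c)\Delta(c).
\end{multline*}
Summing absolute values, we get
\[
|L_n-J_n|\le\sum_{a,b,c}|\Delta(a,b,c)|+\sum_{a,c}|\Delta(a,c)|
+\sum_{b,c}|\Delta(b,c)|+\sum_c|\Delta(c)| .
\]
Consider one of these four sums, with $k\ge m_n''$ terms. It is the maximum,
over $2^k$ choices of signs, of a centered average of $n$ independent
$\pm1$-valued variables. It therefore reaches $c_1\sqrt{k/n}$ with
probability at most $2^ke^{-c_1^2k/2}\le e^{-\gamma m_n''}$. The four levels
$c_1\sqrt{k/n}$ add up to $s_n$.
\end{proof}

By \eqref{eq-h}, we have $h_n\to0$, $s_n\to0$, and $m_n''/\log n\to\infty$.
Thus the bound in Lemma~\ref{lem-dev} is summable, and the Borel--Cantelli
lemma gives
\begin{equation}
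\label{eq-as}
L_n-J_n\to0\quad\text{a.s.}
\end{equation}

\begin{proof}[Proof of (a)]
By Theorem~\ref{thm-char}(ii), $\PROB(\hX=a|Y,Z)=\PROB(\hX=a|Z)$. So each
difference in \eqref{eq-Ja} is the conditional expectation, given
$(\hY,\hZ)$, of the corresponding difference in \eqref{eq-cond}. Hence
$J_n\le C^*h_n\le h_n\log n$ for $n\ge e^{C^*}$. For such $n$, the event
$L_n\ge t_n$ implies $L_n-J_n\ge s_n$. Lemma~\ref{lem-dev} and the
Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{proof}[Proof of (b)]
By Theorem~\ref{thm-char}(iii), there is a continuous $g:\R\to[-1,1]$ such
that $\eta=\EXP[g(Y)|X]$ is not a.s.\ a function of $Z$. The integrable
functions of $Z$ form a closed subspace of $L_1$, so $\eta$ is at some
distance $\rho>0$ from it.

The variable $\EXP[g(\hY)|\hZ]$ belongs to this subspace. Also,
$\EXP[\eta|\hX,\hZ]=\EXP[g(Y)|\hX,\hZ]$, because $(\hX,\hZ)$ is a function of
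$X$. Therefore, for any bounded continuous $u:\R^d\to\R$,
\begin{align}
\rho&\le\big\|\eta-\EXP[g(\hY)|\hZ]\big\|\nonumber\\
&\le\big\|\eta-\EXP[\eta|\hX,\hZ]\big\|
 +\big\|\EXP[g(Y)-g(\hY)|\hX,\hZ]\big\|\nonumber\\
&\qquad+\big\|\EXP[g(\hY)|\hX,\hZ]-\EXP[g(\hY)|\hZ]\big\|\nonumber\\
&\le2\|\eta-u(\hX)\|+\|g(Y)-g(\hY)\|+J_n .\label{eq-key}
\end{align}
For the first term we used that it is unchanged when $u(\hX)$ is subtracted
from $\eta$. For the third we used \eqref{eq-Jb} and $|g|\le1$.

Since $\hX\to X$ and $\hY\to Y$, bounded convergence gives
\[
\liminf_{n\to\infty}J_n\ge\rho-2\|\eta-u(X)\|.
\]
The last norm can be made arbitrarily small by the choice of $u$. By
\eqref{eq-as}, $\liminf_nL_n\ge\rho>0$ a.s. If $h_n\log n\to0$, then
$t_n\to0$, so a.s.\ the test rejects for all large $n$.
\end{proof}

\section{Concluding remarks}
\label{sec-concl}

Both parts of Theorem~\ref{thm-main} come from the $L_1$ contraction property
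of conditional expectation, used with \eqref{eq-Ja} under the null hypothesis
and with \eqref{eq-Jb} under the alternative. Inequality \eqref{eq-key} holds
for any finite partition of the range of $Z$, however coarse. This is why no
conditional distribution given $Z$ has to be approximated.

The proof in \cite{GLW} also produces an explicit lower bound, which is not
part of the theorem but can be recovered from \eqref{eq-key}. Partition $\R$
into intervals $D_1,\dots,D_k$ whose endpoints are not atoms of $Y$, so that
$\IND_{\hY\in D_j}\to\IND_{Y\in D_j}$ a.s. The estimates of the first two
terms in \eqref{eq-key} show that
$\PROB(\hY\in D_j|\hX,\hZ)\to\PROB(Y\in D_j|X)$ in $L_1$. With $Z$ in place
of $X$, they show that $\PROB(\hY\in D_j|\hZ)\to\PROB(Y\in D_j|Z)$ in $L_1$.
Grouping the terms of \eqref{eq-Jb} and using \eqref{eq-as}, we obtain
\[
\liminf_{n\to\infty}L_n
\ge\sum_{j=1}^k\big\|\PROB(Y\in D_j|X)-\PROB(Y\in D_j|Z)\big\|
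\quad\text{a.s.}
\]
Along a refining sequence of such partitions that generates the Borel sets,
the right side increases to $2\,\EXP[d_{TV}(P_{Y|X},P_{Y|Z})]$, where
$d_{TV}$ is the total variation distance. This is the constant denoted by
$2L^*$ in \cite{GLW}.

\end{document}
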